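\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\underline b}

\begin{document}
\title[Dividends under a solvency constraint]{Dividends and reinsurance under a solvency constraint: asymptotically optimal policies beyond constant barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer buys proportional reinsurance, holds its reserve in an asset with drift $r>0$ and volatility $\sigma_p>0$, discounts at rate $c>r$, and is bankrupt at a level $m>0$. It may pay a dividend only if the probability of bankruptcy within time $T$ after the payment is at most $\eps$. Liang and Huang optimized over constant barriers, keeping the retention of the unconstrained problem. We optimize over all policies and show that their policy is strictly suboptimal whenever the constraint binds. We determine the optimal return up to constant factors, uniformly in $T$ and $\eps\le1/4$. We find its exact asymptotics, with explicit asymptotically optimal policies, in two regimes: $\eps\to0$ with $T$ fixed, and, if $2r\ge\sigma_p^2$, long horizons with required capital tending to infinity. The Liang--Huang policy is uniformly within a constant factor of the optimum if and only if $2r<\sigma_p^2$.
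\end{abstract}
\maketitle

\section{Introduction}

We study an insurance company that chooses its dividends and its proportional reinsurance, and whose reserve is exposed to investment risk. It maximizes the expected discounted dividends until bankruptcy. Policy holders are protected by a test: whenever a dividend is paid, the probability of bankruptcy during the next $T$ units of time must not exceed $\eps$.

The problem without the test was treated by H{\o}jgaard and Taksar \cite{HT}. The test goes back to Paulsen \cite{P03}, who raised the dividend barrier until it is passed. He, Hou and Liang \cite{HHL} added reinsurance, and Liang and Huang \cite{LH} added risky investment and a minimal reserve. Theorem 3.1 of \cite{LH} keeps the retention of the unconstrained problem and selects the lowest barrier $b^*$, not below the unconstrained one, that passes the test. Bai, Hunting and Paulsen \cite{BHP} impose the test on lump sum barrier policies. The recent papers \cite{ACHW,AWZ} forbid dividends below a prescribed level. A different problem, with a single ruin constraint at time zero, was studied by Hipp \cite{H03,H18} and Grandits \cite{G15}.

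To our knowledge these works do not determine how much the company can earn when every policy that passes the test is allowed. We address this question in the model of \cite{LH}, with $\sigma_p>0$ and $r<c$. We prove that the barrier $b^*$ is beaten whenever the constraint binds, and we find the order of the optimal return for all $T$ and all $\eps\le1/4$. We then solve the problem to first order in two regimes. If $T$ is fixed and $\eps\to0$, the policy of \cite{LH} loses an explicit constant factor, because it retains too much risk. If $2r\ge\sigma_p^2$, the horizon is long and the required capital is large, it earns a vanishing fraction of the optimum. In that regime an asymptotically optimal policy pays a lump sum and then follows a barrier that grows at the exponential rate $c\sigma_p^2/(2r)$.

Several ingredients are known. Maximizing the ratio of drift to variance, and the accompanying time change, come from Pestien and Sudderth \cite{PS}. The threshold $2r=\sigma_p^2$ is familiar from ruin theory with investments \cite{FKP,P08}. Rising barriers were used by Gerber \cite{Ge} to keep ruin uncertain, and Lagrange multipliers for ruin constraints appear in \cite{H18,G15}. Our main step is to show that for long horizons the test becomes linear in a scale function. The limiting problem is self-similar and can be solved in closed form.

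Section 2 describes the model and Section 3 states the main result. Section 4 bounds the risk of an arbitrary policy. Section 5 gives two examples. Section 6 lists the remaining lemmas. The appendix proves the main result and these lemmas.

\section{Mathematical model}

Let $W$ be a Brownian motion on a filtered space $(\Omega,\F,\{\F_t\},\PP)$ satisfying the usual conditions. Throughout,
\[
\mu,\ \sigma,\ \sigma_p,\ m>0,\qquad 0<r<c .
\]
A policy $\pi=(a,L)$ consists of a progressively measurable retention $a_t\in[0,1]$ and adapted, nondecreasing, right-continuous cumulative dividends $L_t$, with $L_{0-}=0$. Put
\[
v_a(x)=\sigma^2a^2+\sigma_p^2x^2,\qquad \A_a=\tfrac12v_a(x)\partial_x^2+(\mu a+rx)\partial_x .
\]
The reserve follows
\[
dR_t=(\mu a_t+rR_t)\,dt+\sqrt{v_{a_t}(R_t)}\,dW_t-dL_t,\qquad R_{0-}=x>m .
\]
We require $\Delta L_t\le R_{t-}-m$, and stop all processes at the bankruptcy time $\tau=\inf\{t:R_t\le m\}$. The return is $J(x,\pi)=\E\int_{[0,\tau]}e^{-ct}dL_t$.

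Given $T>0$ and $\eps\in(0,1)$, let $p_t=\PP[\tau\le t+T\mid\F_t]$. More precisely, $p$ is the optional projection of $1_{\{\tau\le t+T\}}$, and so is right-continuous. We call $\pi$ \emph{solvent} if
\[
\int_{[0,\infty)}1_{\{p_t>\eps\}}\,dL_t=0\quad\text{a.s.}
\]
The optimal return function is
\[
V(x)=V_{\eps,T}(x)=\sup\{J(x,\pi):\pi\text{ is solvent}\}.
\]

We write
\[
\nu=r-\tfrac12\sigma_p^2,\qquad \beta=2\nu/\sigma_p^2>-1,
\]
and let $\gamma>1$ and $\gamma_-<0$ be the roots of $\frac12\sigma_p^2\gamma(\gamma-1)+r\gamma=c$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\Phi(-z_\eps)=\eps$. Unless stated otherwise, constants $C$ and the constants implied by $\asymp$ depend only on $\mu,\sigma,\sigma_p,m,r,c$.

\section{Main result}

We begin with the auxiliary HJB equation of \cite[Lemma 3.1]{LH}. We include a proof because we also need the behaviour at infinity.

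\begin{lemma}\label{Lh}
The equation $\max_{a\in[0,1]}\A_ah=ch$, $h(m)=0$, has a solution $h\in C^2[m,\infty)$ with $h'>0$, $h(x)\sim x^\gamma$ and $h'(x)\sim\gamma x^{\gamma-1}$ as $x\to\infty$. There is $b_0>m$ such that $h''(x)$ has the sign of $x-b_0$. The maximizer
\[
a^*=\mu h'/\max\{\mu h',-\sigma^2h''\}
\]
is positive, Lipschitz, and equal to $1$ on $[b_0,\infty)$.
\end{lemma}

\begin{proof}
The equation is equivalent to
\begin{equation}\label{ode}
h''=\min_a 2\{ch-(\mu a+rx)h'\}/v_a .
\end{equation}
The right side is Lipschitz in $(h,h')$, so there is a global solution with $h'(m)=1$. At a first zero of $h'$ we would have $h''>0$, which is impossible. Hence $h'>0$, and $h''$ has the sign of $\omega=ch-(\mu+rx)h'$. Now $\omega(m)<0$, and $\omega'=(c-r)h'>0$ at every zero of $\omega$. If $\omega$ had no zero, $h$ would be concave and would also grow at least like $x^{c/r}$. This gives $b_0$. The claims about $a^*$ follow, since $h''$ is locally Lipschitz. On $[b_0,\infty)$ the equation is linear, with a regular singular point at infinity and exponents $\gamma,\gamma_-$. Since $h$ is positive and increasing, a positive multiple of it has the stated asymptotics.
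\end{proof}

For $b\ge b_0$ let $\pi_b$ use the retention $a^*(R_t)$ and pay out everything above $b$. Its return is
\[
F_b(x)=h(x\wedge b)/h'(b)+(x-b)^+ .
\]
Let $\psi(b)=\PP[\tau\le T]$ under $\pi_b$ started at $b$. Then $\pi_b$ is solvent exactly when $\psi(b)\le\eps$. The optimal return in \cite{LH} is $F_{b^*}$, where
\[
b^*=\min\{b\ge b_0:\psi(b)\le\eps\}.
\]
The minimum exists by Lemma \ref{Lfix}. Clearly $V\ge F_{b^*}$.

Our result is expressed through two capital levels. The probability that $y+\nu s+\sigma_pW_s$ reaches $0$ by time $t$ is
\begin{equation}\label{G}
G(t,y)=\Phi\Big(-\frac{y+\nu t}{\sigma_p\sqrt t}\Big)+e^{-\beta y}\Phi\Big(-\frac{y-\nu t}{\sigma_p\sqrt t}\Big).
\end{equation}
Define $\hat y>0$ and $\hat b$ by
\[
G(T,\hat y)=\eps,\qquad \hat b=me^{\hat y}.
\]
Thus $\hat b$ is the capital needed by a company that cedes all claims and pays nothing. Put also
\[
K=\exp\int_m^\infty\Big(\frac1u-\frac{\sigma_p}{\sqrt{v_{a^*(u)}(u)}}\Big)du\in(1,\infty).
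\]

For the second level, let $q(x)=\max_a2(\mu a+rx)/v_a(x)$. The maximum is attained at
\[
\hat a(x)=\min\{1,\lambda_0x\},\qquad \lambda_0=\sqrt{r^2/\mu^2+\sigma_p^2/\sigma^2}-r/\mu .
\]
Since $0\le q(x)-(1+\beta)/x\le2\mu/(\sigma_p^2x^2)$, the function
\[
w(x)=\exp\int_x^\infty\Big(q(u)-\frac{1+\beta}u\Big)du
\]
is nonincreasing and equals $1+O(1/x)$. For $\beta\ge0$ define
\[
g(x)=\int_m^x\frac{w(u)}u\,du\quad(\beta=0),\qquad
g(x)=\frac1\beta\log\frac{\int_m^\infty u^{-1-\beta}w(u)\,du}{\int_x^\infty u^{-1-\beta}w(u)\,du}\quad(\beta>0).
\]
Differentiation and the monotonicity of $w$ give
\begin{equation}\label{g}
g(m)=0,\qquad g''/g'+q=\beta g',\qquad 1\le xg'(x)\le w(x).
\end{equation}
So $g(x)-\log x$ increases to a finite limit, which we denote by $-\log m_*$. Still for $\beta\ge0$, set
\begin{gather*}
\ub=m_*e^{\hat y},\qquad k=\frac cr,\qquad \rho=\frac{c\sigma_p^2}{2r},\\
B=\Big(1+\frac\beta k\Big)^{1/\beta},\qquad M=\Big(1-\frac1k\Big)B,\qquad A=\frac{\gamma M}{\gamma-1},
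\end{gather*}
with $B=e^{1/k}$ if $\beta=0$. We have $A>B$ because $\gamma<k$.

We use two families of policies. Both start with the retention $a^*$ and no dividends.

\smallskip\noindent
\emph{Policy I$(\delta)$.} When the reserve reaches $e^\delta\hat b$, switch permanently to $a=0$ and pay out everything above that level.

\smallskip\noindent
\emph{Policy II$(B',N)$}, for $B<B'<A$ and $N>1$. When the reserve reaches $A\ub$, restart the clock and pay the lump sum $(A-B')\ub$. Then use $a=0$ and pay out everything above $B'\ub e^{\rho t}$. At time $N$, or earlier if the reserve falls to $\ub/N$, stop paying and switch to the retention $\hat a$.

\begin{theorem}\label{main}
Let $\mu,\sigma,\sigma_p,m>0$ and $0<r<c$.

\smallskip\noindent
{\rm(i)} Let $\eps\in(0,1)$ and $T>0$. If $\psi(b_0)\le\eps$, then $V=F_{b_0}$. If $\psi(b_0)>\eps$, then $V(x)>F_{b^*}(x)$ for every $x>m$.

\smallskip\noindent
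{\rm(ii)} Uniformly in $x>m$, $T>0$ and $\eps\le1/4$,
\[
V(x)\asymp h(x)\,(x\vee\hat b)^{1-\gamma}.
\]

\noindent
{\rm(iii)} Fix $x>m$ and $T$, and let $\eps\to0$. Then $\hat b\sim m\exp(\sigma_p\sqrt T z_\eps-\nu T)$ and
\[
V(x)\sim\frac{h(x)}\gamma\,\hat b^{1-\gamma},\qquad b^*\sim K\hat b,\qquad \frac{V(x)}{F_{b^*}(x)}\to K^{\gamma-1}>1 .
\]
If $\delta\downarrow0$ slowly enough, Policy I$(\delta)$ is eventually solvent and earns $(1-o(1))V(x)$.

\smallskip\noindent
{\rm(iv)} Let $2r\ge\sigma_p^2$, fix $x>m$, and let $(\eps,T)$ vary so that
\begin{equation}\label{long}
\hat y\to\infty,\qquad \limsup\hat y/T\le\nu .
\end{equation}
Then
\[
V(x)\sim\frac{h(x)}\gamma\,(A\ub)^{1-\gamma},\qquad \frac{V(x)}{F_{b^*}(x)}\to\infty .
\]
If $B'\downarrow B$ and $N\to\infty$ slowly enough, Policy II$(B',N)$ is eventually solvent and earns $(1-o(1))V(x)$.

\smallskip\noindent
{\rm(v)} The ratio $V(x)/F_{b^*}(x)$ is bounded over $x>m$, $T>0$, $\eps\le1/4$ if and only if $2r<\sigma_p^2$. If $2r>\sigma_p^2$ and $x,\eps$ are fixed, then $\inf_TV(x)>0$, whereas $T^{(\gamma-1)/\beta}F_{b^*}(x)$ has a positive finite limit as $T\to\infty$.
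\end{theorem}

For $\beta>0$ we have $G(T,y)\le e^{-\beta y}$. Hence \eqref{long} holds if $\eps\to0$ and $T\ge\log(1/\eps)/(\beta\nu)$. For $\beta=0$ we have $\hat y=\sigma_p\sqrt Tz_{\eps/2}$. Then \eqref{long} holds if $\eps\le1/4$ and $T/\log(1/\eps)\to\infty$, and $\eps$ may be fixed.

\medskip\noindent
\textbf{Economic interpretation.}

(1) Each order of magnitude of required capital costs the shareholders $\gamma-1$ orders of magnitude of return, whatever policy they choose.

(2) Over a fixed horizon, reinsurance is a substitute for capital. For small $\eps$, ceding risk after the first dividend lowers the barrier by the factor $K$.

(3) Over a long horizon, a constant barrier keeps the reserve bounded and exposes it to bankruptcy again and again. When $2r\ge\sigma_p^2$ it is far better to pay early and retain more later.

\begin{remark}
In \cite{LH} the maximizer is written as $\min\{1,\lambda x\}$. If $0<m<1/\lambda$, this form would make $h'$ a power of $x$ near $m$. By the HJB equation $h$ would be a power too, contradicting $h(m)=0$. We therefore define $\pi_b$ with the true maximizer $a^*$, which is the retention that earns $F_b$.
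\end{remark}

\begin{remark}\label{RK}
By \eqref{ode}, $-h''/h'\le q$. Since $\hat a=\min\{1,\mu/(\sigma^2q)\}$, it follows that $a^*\ge\hat a$. Hence $K\to\infty$ as $m\downarrow0$, and the gain in (iii) can be arbitrarily large.
\end{remark}

\begin{remark}
We do not identify an exactly optimal policy for a fixed binding pair $(\eps,T)$. Outside the regimes of (iii) and (iv) we obtain the order of $V$ but not its leading constant. The boundary cases $r=c$ and $\sigma_p=0$ are not treated.
\end{remark}

\section{Analysis of the risk of an arbitrary policy}

Let $Y_t=y+\nu t+\sigma_pW_t$ with $y>0$, let $H$ be its hitting time of $0$, and put $\xi=\int_0^He^{-Y_t}dt$. Write $f=G_t>0$ and $D=-G_y>0$. Then $G_t=\frac12\sigma_p^2G_{yy}+\nu G_y$. With $\zeta=(y-\nu t)/(\sigma_p\sqrt t)$,
\begin{gather}
f=\frac{y}{\sigma_pt^{3/2}}\varphi\Big(\frac{y+\nu t}{\sigma_p\sqrt t}\Big)=\frac{ye^{-\beta y}}{\sigma_pt^{3/2}}\varphi(\zeta),\qquad
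D=\frac{2t}yf+\beta e^{-\beta y}\Phi(-\zeta),\label{fD}\\
\partial_t\log f=-\frac3{2t}+\frac{y^2/t^2-\nu^2}{2\sigma_p^2}.\label{logf}
\end{gather}
Let $G^\alpha(t,y)$ be defined like $G(t,y)$, with the drift $\nu$ replaced by $\nu+\alpha e^{-Y}$.

\begin{lemma}\label{Locc}
There is $\eta_0>0$, independent of $y$, such that $\E[e^{\eta_0\xi}\mid H]\le2$ on $\{H<\infty\}$. For each real $\alpha$ there is $C_\alpha$ such that, for all $t,y>0$,
\[
C_\alpha^{-1}G(t,y)\le G^\alpha(t,y)\le e^{C_\alpha(1+t)}G(t,y).
\]
\end{lemma}

\begin{proof}
Given $H=u$, the process $Y/\sigma_p$ has the law of the norm of a three-dimensional Brownian bridge that ends at the origin at time $u$ \cite{W}. Given this bridge up to time $t_0$, its position at $t\in(t_0,u)$ is Gaussian, with independent coordinates of variance at least $d/2$, where $d=\min\{t-t_0,u-t\}$. So the conditional mean of $e^{-Y_t}$ is at most $C\min\{1,d^{-3/2}\}$. The conditional mean of $\int_{t_0}^ue^{-Y_t}dt$ is therefore at most a constant $C'$. Iterating this bound (Khas'minskii's argument, see \cite{FP}) gives $\E[\xi^j\mid H]\le j!\,C'^j$. This proves the first claim.

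By Girsanov's theorem, $G^\alpha(t,y)=\E[e^\Xi;H\le t]$, where
\[
\Xi=\frac\alpha{\sigma_p}\int_0^He^{-Y_s}dW_s-\frac{\alpha^2}{2\sigma_p^2}\int_0^He^{-2Y_s}ds .
\]
It\^o's formula for $e^{-Y}$ bounds $|\Xi|$ by a constant times $1+\xi$. The upper bound follows from $\xi\le H$. The lower bound follows from Jensen's inequality given $H$.
\end{proof}

Let $\bar\psi(t,x)$ be the probability that the solution of $d\bar R=(\mu+r\bar R)dt+\sigma_p\bar R\,dW$, $\bar R_0=x$, reaches $m$ by time $t$. Then
\begin{equation}\label{vert}
\bar\psi(t,x)=G^{\mu/m}(t,\log(x/m))\ge C^{-1}G(t,\log(x/m)).
\end{equation}

\begin{theorem}\label{Tlow}
For every policy, every stopping time $S$ and every $\F_S$-measurable $t>0$, we have on $\{S<\infty\}$
\[
\PP[\tau\le S+t\mid\F_S]\ge\bar\psi(t,R_S).
\]
If $\beta\ge0$, the left side is also at least $G(t,g(R_S))$. Consequently a solvent policy satisfies $\bar\psi(T,R_t)\le\eps$ for $dL$-almost every $t$. If $\beta\ge0$, it also satisfies $R_t\ge\ub$ for $dL$-almost every $t$.
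\end{theorem}

\begin{proof}
Let $u(t,x)$ be either lower bound. It takes values in $[0,1]$, is $C^{1,2}$ for $t>0$, $x>m$, is nonincreasing in $x$, and satisfies $u(t,m)=1$ and $u(0+,x)=0$. We claim that $u_t\le\A_au$ for all $a\in[0,1]$.

For $\bar\psi$, the backward equation gives $\frac12\sigma_p^2x^2\bar\psi_{xx}=\bar\psi_t-(\mu+rx)\bar\psi_x\ge0$. Hence
\[
\A_a\bar\psi-\bar\psi_t=\tfrac12\sigma^2a^2\bar\psi_{xx}-\mu(1-a)\bar\psi_x\ge0 .
\]
For the second bound put $\Lambda_a=v_ag'^2/\sigma_p^2$. By \eqref{g},
\begin{equation}\label{tc}
\Lambda_a\ge1,\qquad \A_ag\le\nu\Lambda_a ,
\end{equation}
with equality in the second relation for $a=\hat a$. Since $G_y<0<G_t$,
\[
\A_a[G(t,g)]\ge\Lambda_a\big(\tfrac12\sigma_p^2G_{yy}+\nu G_y\big)=\Lambda_aG_t\ge G_t .
\]
This proves the claim.

Dividends can only increase $u$. So $u(t-s,R_{S+s})$, $0\le s<t$, is a bounded submartingale. As $s\uparrow t$ it tends to $0$ on $\{\tau>S+t\}$, which gives the two inequalities. By right-continuity, almost surely $p_t\ge u(T,R_t)$ for all $t$. The last assertions follow, using $g(x)\le\log(x/m_*)$.
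\end{proof}

The second bound is nearly attained. Let $\hat\psi(t,x)=\PP[\tau\le t]$ under the retention $\hat a$ with no dividends.

\begin{theorem}\label{Tup}
Let $\beta\ge0$. There is $\eta_1>0$ such that, with $y=g(x)$,
\[
0\le\hat\psi(t,x)-G(t,y)\le2\int_0^\infty e^{-\eta_1u}f(t+u,y)\,du .
\]
\end{theorem}

\begin{proof}
By the equality case of \eqref{tc}, $g(R)$ is a copy of $Y$ run with the clock $\int\Lambda_{\hat a}(R)\,dt$. By \eqref{g}, $1\le\Lambda_{\hat a}\le1+Ce^{-g}$. Hence $\tau=\infty$ if $H=\infty$, and $H-C\xi\le\tau\le H$ otherwise. By Lemma \ref{Locc}, $\PP[C\xi\ge u\mid H=t+u]\le2e^{-\eta_0u/C}$. Integrate against the density of $H$.
\end{proof}

\section{Numerical examples}

We take $\mu=\sigma^2=m=1$ and $\sigma_p^2=2$, the values used in \cite{LH}.

\begin{example}
Let $r=1/2$ and $c=3$. Then $\gamma=2$ and $\lambda_0=1$, so $a^*\equiv1$ by Remark \ref{RK}. Thus $K=(1+\sqrt{3/2})/2\approx1.112$. For every fixed $T$, as $\eps\to0$, Policy I earns about $11\%$ more than $\pi_{b^*}$.
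\end{example}

\begin{example}
Let $r=2$ and $c=6$. Then $\gamma=2$, $\beta=\nu=1$, $\rho=3$, $B=4/3$ and $A=16/9$. If $\eps\to0$ and $T\ge2\log(1/\eps)$, then $\ub\sim m_*/\eps$ and
\[
V(x)\sim\frac{9\,\eps\,h(x)}{32\,m_*}.
\]
In the limit the company waits until its reserve is $\frac{16}9\ub$, pays out a quarter of it, and then follows the barrier $\frac43\ub e^{3t}$. For fixed $\eps$, the return of $\pi_{b^*}$ decays like $1/T$, while $V(x)$ stays bounded away from zero.
\end{example}

\section{Properties of the bankruptcy probability and of the return}

The following lemmas are proved in the appendix.

\begin{lemma}\label{Lret}
{\rm(a)} For every policy, $e^{-ct}h(R_t)$ is a supermartingale. Under $a^*$ without dividends, the hitting time $S$ of $b\ge x$ satisfies $\E[e^{-cS};S<\tau]=h(x)/h(b)$.

{\rm(b)} If $b\ge m$ and $R_t\ge b$ for $dL$-almost every $t$, then $J(x,\pi)\le h(x)/\inf_{[b,\infty)}h'$.

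{\rm(c)} For every policy, $J(x,\pi)\le F_{b_0}(x)\le x+C$. The same holds conditionally after a stopping time.

{\rm(d)} $F_b(x)\asymp h(x)(x\vee b)^{1-\gamma}$ for $x>m$ and $b\ge b_0$.
\end{lemma}

Put
\[
\theta(x)=\int_m^x\frac{\sigma_p\,du}{\sqrt{v_{a^*(u)}(u)}}=\log\frac x{Km}+o(1)\qquad(x\to\infty).
\]
The derivative $\theta'$ is Lipschitz. So under $\pi_b$, away from the barrier, $\theta(R)$ has volatility $\sigma_p$ and bounded drift. At $R=x\ge b_0$ this drift is
\begin{equation}\label{drift}
\frac{\sigma_p(\mu+\nu x)}{\sqrt{\sigma^2+\sigma_p^2x^2}}=\nu+O(1/x).
\end{equation}
The next lemma therefore applies to $\theta(R)$.

\begin{lemma}\label{Lfix}
Let a diffusion have volatility $\sigma_p$, and let its drift at each level $u\ge0$ differ from $\nu$ by at most $\alpha e^{-u}$. Start it at $y$ and reflect it downwards there. Let $P(y)$ be the probability that it reaches $0$ by time $T$. Then
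\[
P(y)\ge C_\alpha^{-1}G(T,y),\qquad P(y)\le C_{\alpha,\delta,T}\,G(T,y-\delta)\quad(0<\delta<y).
\]
Moreover, $\psi(b)$ is lower semicontinuous and tends to $0$ as $b\to\infty$.
\end{lemma}

\begin{lemma}\label{Lneg}
Let $\beta<0$, $\eps\le1/4$ and $T>0$. Then $b^*\le C\hat b$, and $\bar\psi(T,x)\le\eps$ implies $x\ge\hat b/C$.
\end{lemma}

Let $\chi(X)=\int_1^Xu^{-1-\beta}du$, so that $\A_0\chi=0$. The next lemma linearizes the test.

\begin{lemma}\label{Llin}
Let $\beta\ge0$, assume \eqref{long}, and put $D_0=D(T,\hat y)$. Uniformly for $(t,X)$ in compact subsets of $\mathbb R\times(0,\infty)$, both $G(T+t,g(\ub X))$ and $\hat\psi(T+t,\ub X)$ equal
\[
\eps-D_0\{\chi(X)+o(1)\}.
\]
\end{lemma}

The following function solves the limiting problem. The constant $M$ is its Lagrange multiplier.

\begin{lemma}\label{LZ}
Let $\beta\ge0$. There is $Z\in C^{1,2}([0,\infty)\times(0,\infty))$ with
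\[
Z_t+\A_0Z\le0,\qquad Z_X\ge e^{-ct},\qquad Z(t,X)\ge M\chi(X),\qquad Z(0,X)\le X-M .
\]
\end{lemma}

\begin{lemma}\label{Lexp}
Let $\beta>0$. There is $C_0>0$ such that, under $\pi_b$ started at $b$, the variable $\tau/(C_0b^\beta)$ converges in law to a unit exponential variable as $b\to\infty$. Also, $\E\tau$ is locally bounded in $b$.
\end{lemma}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{main}(i)]
If $\psi(b_0)\le\eps$, then $\pi_{b_0}$ is solvent and Lemma \ref{Lret}(c) applies. Otherwise $b:=b^*>b_0$, so $\kappa:=F_b''(b-)/2>0$. In this proof constants may depend on $\eps$ and $T$.

\emph{An extra payment.} Under $\pi_b$, the probability of bankruptcy solves a uniformly parabolic equation with Lipschitz coefficients and a Neumann condition at $b$. At time $T$ it is therefore $C^2$ in the initial reserve up to $b$, with zero derivative there. Pay an extra amount $\delta$ at $b$ and continue with $\pi_b$. The probability of bankruptcy within time $T$ is then at most $\eps+C_1\delta^2$. The gain is
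\[
\delta+F_b(b-\delta)-F_b(b)=\kappa\delta^2+o(\delta^2).
\]

\emph{A cheap reduction of risk.} Suppose the reserve is $m+u\sqrt\eta$, with $u\in[1,2]$ and $\eta$ small. A \emph{rescue} uses $a=0$ for time $\eta$, or until the reserve leaves $(m,b_0)$ if this is earlier, and then resumes $\pi_b$. Let $\eta\to0$. By Brownian scaling, the probability of bankruptcy within time $\eta$ tends, uniformly in $u$, to
\[
2\Phi\Big(-\frac u{\sigma_pm}\Big)\ \text{with the rescue},\qquad
2\Phi\Big(-\frac u{\sqrt{v_{a^*(m)}(m)}}\Big)\ \text{under }\pi_b .
\]
Since $a^*(m)>0$, the rescue lowers this probability by at least some $\kappa_1>0$, for all small $\eta$. Since $(\A_0-c)F_b$ is bounded on $[m,b_0]$, It\^o's formula shows that it lowers the return by at most $C_2\eta$. Fix such an $\eta<T$ with $C_1C_2\eta/\kappa_1<\kappa/2$.

\emph{The new policy.} Follow $\pi_b$ until the reserve is at $b$, pay the extra $\delta$, and restart the clock. Consider the event that the reserve then stays in $(m,b)$ up to time $T-\eta$ and ends in $[m+\sqrt\eta,m+2\sqrt\eta]$. As a function of the starting point and the duration, its probability is a positive solution of the backward equation that vanishes at $b$. By Hopf's boundary lemma the probability is at least $\kappa_2\delta$, with $\kappa_2>0$. For small $\delta$ we can thus shrink the terminal interval so that the probability is exactly $C_1\delta^2/\kappa_1$. Perform the rescue at time $T-\eta$ on this smaller event, and otherwise follow $\pi_b$.

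The first payment passes the test, because the rescue removes the excess $C_1\delta^2$. Every later payment is made at $b$, at a time when the rescue is finished or ruled out. At such a time $p_t=\psi(b)\le\eps$. So the policy is solvent. Its gain over $\pi_b$, valued at the first payment, is at least $\kappa\delta^2/2+o(\delta^2)$, which is positive for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Put $b=x\vee\hat b$. Use $a^*$ until the reserve reaches $2b$, pay $b$, and then use $a=0$ and never pay again. This policy is solvent, so for every $\eps\in(0,1)$
\begin{equation}\label{once}
V(x)\ge b\,h(x)/h(2b)\ge C^{-1}h(x)b^{1-\gamma}.
\end{equation}
Conversely, by Theorem \ref{Tlow} and Lemma \ref{Lneg}, a solvent policy has $R_t\ge m\vee(\hat b/C)$ for $dL$-almost every $t$. Since $h'(u)\asymp u^{\gamma-1}$ on $[m,\infty)$, Lemma \ref{Lret}(b) gives $V(x)\le Ch(x)\hat b^{1-\gamma}$. Parts (c) and (d) of that lemma give $V(x)\le Ch(x)x^{1-\gamma}$.
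\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
For fixed $T$ and $y\to\infty$, \eqref{G} gives $G(T,y)\sim2\Phi(-(y+\nu T)/(\sigma_p\sqrt T))$. Hence $\hat y=\sigma_p\sqrt Tz_\eps-\nu T+o(1)$, and for each $\delta>0$
\begin{equation}\label{steep}
G(T,\hat y-\delta)/\eps\to\infty,\qquad G(T,\hat y+\delta)/\eps\to0 .
\end{equation}
By Theorem \ref{Tlow}, \eqref{vert} and \eqref{steep}, for small $\eps$ every solvent policy has $R_t\ge e^{-\delta}\hat b$ for $dL$-almost every $t$. Thus $V(x)\le h(x)/h'(e^{-\delta}\hat b)$.

Put $b=e^\delta\hat b$. After the switch in Policy I$(\delta)$, $\log(R/m)$ is a Brownian motion with drift $\nu$ reflected at $\hat y+\delta$. By Lemma \ref{Lfix}, applied with $\delta/2$, and by \eqref{steep}, the policy is solvent for small $\eps$. With $h_0(u)=(u/m)^\gamma-(u/m)^{\gamma_-}$, its return is
\[
\frac{h(x)}{h(b)}\cdot\frac{h_0(b)}{h_0'(b)}\sim\frac{h(x)}\gamma\,b^{1-\gamma}.
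\]
Letting $\delta\downarrow0$ gives the asymptotics of $V$ and the claim about Policy I.

Finally, Lemma \ref{Lfix} for $\theta(R)$ and \eqref{steep} give $\theta(b^*)=\hat y+o(1)$. This means $b^*\sim K\hat b$, and the limit of the ratio follows from $F_{b^*}(x)=h(x)/h'(b^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iv)]
We shall use that
\begin{equation}\label{max}
\max_{X>0}\frac{X-M}{X^\gamma}=\frac{A-M}{A^\gamma}=\frac{A^{1-\gamma}}\gamma .
\end{equation}

\emph{Step 1: the upper bound.} Let $\pi$ be solvent and let $\tau_1=\inf\{t:L_t>0\}$. On $\{\tau_1<\infty\}$, the measure $dL$ charges every interval $[\tau_1,\tau_1+\delta)$. Right-continuity and Theorem \ref{Tlow} therefore give $p_{\tau_1}\le\eps$ and $R_{\tau_1}\ge\ub$. Put
\[
X_t=R_{\tau_1+t}/\ub,\qquad \tilde L_t=L_{\tau_1+t}/\ub,\qquad X_-=R_{\tau_1-}/\ub\ge1 .
\]
Write $\E_1$ for expectation given $\F_{\tau_1}$, and let $j=\E_1\int_{[0,\infty)}e^{-ct}d\tilde L_t$. We claim that
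\begin{equation}\label{claim}
j\le\{A^{1-\gamma}/\gamma+o(1)\}X_-^\gamma .
\end{equation}
All terms $o(1)$ in this step are deterministic and independent of $\pi$.

By Lemma \ref{Lret}(c), eventually $j\le2X_-$. This proves \eqref{claim} when $X_-$ exceeds a suitable constant $N_0$. Suppose $X_-\le N_0$, fix $N>N_0$, and let
\[
S=N\wedge\inf\{t:X_t\notin(1/N,N)\}.
\]
Jumps of $X$ are downward and end at or above $1$, so $X\in[1/N,N]$ on $[0,S]$. Eventually $T>N$ and $\ub/N>m$. Theorem \ref{Tlow} and Lemma \ref{Llin} then give
\[
\eps\ge p_{\tau_1}\ge\E_1G(T-S,g(\ub X_S))=\eps-D_0\{\E_1\chi(X_S)+o(1)\}.
\]
Thus
\begin{equation}\label{budget}
\E_1\chi(X_S)\ge-o(1).
\end{equation}
The coefficients of the generator of $X$ differ from those of $\A_0$ by $O(1/\ub)$, uniformly in the retention. It\^o's formula, Lemma \ref{LZ} and \eqref{budget} give
\[
\E_1\int_{[0,S]}e^{-ct}d\tilde L_t\le Z(0,X_-)-\E_1Z(S,X_S)+o(1)\le X_--M+o(1).
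\]

By Lemma \ref{Lret}(c), the payments after $S$ contribute at most $\E_1[e^{-cS}X_S]+o(1)$. By Lemma \ref{Lret}(a), $\E_1[e^{-cS};X_S=N]\le h(N_0\ub)/h(N\ub)$. Distinguishing the three ways in which $S$ can occur, we get
\[
\E_1[e^{-cS}X_S]\le N^{-1}+Ne^{-cN}+N_0^\gamma N^{1-\gamma}+o(1).
\]
Since $N$ is arbitrary, \eqref{max} gives \eqref{claim}.

Apply Lemma \ref{Lret}(a) to the policy with the same retention and no dividends. This gives $\E[e^{-c\tau_1}h(R_{\tau_1-});\tau_1<\infty]\le h(x)$. As $R_{\tau_1-}\ge\ub\to\infty$ and $h(u)\sim u^\gamma$, we conclude that
\[
J(x,\pi)=\ub\,\E[e^{-c\tau_1}j;\tau_1<\infty]\le(1+o(1))\frac{h(x)}\gamma(A\ub)^{1-\gamma}.
\]

\emph{Step 2: Policy II is solvent.} Fix $B'$ and $N$, and measure time from the lump sum. Let $X=R/\ub$, $\tilde L=L/\ub$, and let $S\le N$ be the time at which payments stop. On $[0,S]$, $X$ is a geometric Brownian motion reflected at $B'e^{\rho t}$. It stays in a fixed compact subset of $(0,\infty)$, and its law does not depend on $(\eps,T)$ once $\ub/N>m$. Put
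\[
Q(t,X)=e^{-\beta\rho t}\,\frac{B'}k\Big(\frac{Xe^{-\rho t}}{B'}\Big)^k .
\]
The identities
\begin{equation}\label{id}
\tfrac12\sigma_p^2k=\rho,\qquad rk=c=(1+\beta)\rho
\end{equation}
give $Q_t+\A_0Q=0$. On the barrier, $Q_X=e^{-ct}$ and $\chi'=B'^{-1-\beta}e^{-ct}$. Hence $\chi(X_t)-B'^{-1-\beta}Q(t,X_t)$ is a bounded martingale on $[0,S]$. Also $0\le Q\le B'/k$ along the path. At a payment time $t$ we have $X_t\ge B'$, so
\[
\E[\chi(X_S)\mid\F_t]\ge\chi(B')-B'^{-\beta}/k=:\kappa_3 .
\]
Here $\kappa_3>0$, because $B'>B$ and $\chi(B)=B^{-\beta}/k=1/(k+\beta)$. By Lemma \ref{Llin}, at all payment times
\[
p_t=\E[\hat\psi(T+t-S,\ub X_S)\mid\F_t]\le\eps-D_0\{\kappa_3+o(1)\}.
\]
So the policy is eventually solvent.

\emph{Step 3: its return.} By It\^o's formula,
\[
\E\int_{(0,S]}e^{-ct}d\tilde L_t=B'/k-\E Q(S,X_S).
\]
As $N\to\infty$ we have $S\to\infty$ and $Q(S,X_S)\to0$ almost surely. For $\beta>0$ this follows from $Q\le e^{-\beta\rho t}B'/k$. For $\beta=0$ it follows from $X_te^{-\rho t}\le B'e^{\sigma_pW_t-\rho t}$. The return of the policy is
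\[
\frac{h(x)}{h(A\ub)}\,\ub\,\{A-B'+B'/k-\E Q(S,X_S)\}.
\]
As $N\to\infty$ and $B'\downarrow B$, the expression in braces tends to $A-M$. By \eqref{max} this matches Step 1.

\emph{Step 4: the constant barrier.} It remains to prove $b^*/\ub\to\infty$. Suppose this ratio is bounded along a subsequence. Start $\pi_{b^*}$ at $b^*\ge\ub$, put $X=R/\ub$, and let $S=N\wedge\inf\{t:X_t\le1/2\}$. The argument for \eqref{budget} gives $\E\chi(X_S)\ge-o(1)$ for each fixed $N$.

Up to time $S$, the process $X$ stays in a fixed compact interval, with bounded drift and with volatility at least $\sigma_p/2$. It\^o's formula for $e^{-\lambda X}$ with $\lambda$ large bounds $\E S$ by a constant independent of $N$, $\eps$ and $T$. Hence $\E\chi(X_S)\le\chi(1/2)+O(1/N)$. Since $\chi(1/2)<0$, this is a contradiction for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(v)]
If $\beta<0$, the ratio is bounded by (ii), Lemma \ref{Lret}(d) and Lemma \ref{Lneg}. If $\beta\ge0$, it is unbounded by (iv).

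Let $\beta>0$ and fix $\eps$. Then $\hat b\le m\eps^{-1/\beta}$, so \eqref{once} gives $\inf_TV(x)>0$. By Lemma \ref{Lexp}, $b^*\to\infty$ as $T\to\infty$. The same lemma gives $\psi(b)=1-\exp(-T/(C_0b^\beta))+o(1)$ as $b\to\infty$, uniformly in $T$. Hence $C_0(b^*)^\beta\sim T/|\log(1-\eps)|$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lret}]
Parts (a) and (b) follow from It\^o's formula, localization and Fatou's lemma. Indeed $h\ge0$ and $(\A_a-c)h\le0$, with equality for $a^*$. In (b), each unit paid lowers $h$ by at least $\inf_{[b,\infty)}h'$.

For (c), apply the same argument to $F_{b_0}$. This function is $C^2$, has $F_{b_0}'\ge1$, and satisfies $(\A_a-c)F_{b_0}\le-(c-r)(x-b_0)^+$. Part (d) follows from $h'(u)\asymp u^{\gamma-1}$ and $h(u)\asymp u^\gamma$ on $[b_0,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lfix}]
The process lies below the unreflected diffusion with drift $\nu+\alpha e^{-Y}$. So $P(y)\ge G^\alpha(T,y)$, and Lemma \ref{Locc} gives the lower bound.

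To reach $0$, the process must descend from $y$ to $y-\delta$ and then reach $0$ before returning to $y$. After any given descent, the conditional probability of doing so within time $T$ is at most $G^{-\alpha}(T,y-\delta)$. Each descent requires $\sigma_pW_t-(|\nu|+\alpha)t$ to fall by at least $\delta$, and the corresponding time intervals are disjoint. By renewal theory, the mean number of descents before $T$ is bounded independently of $y$. Lemma \ref{Locc} now gives the upper bound, and in particular $\psi(b)\to0$.

Finally, extend the coefficients of $\pi_b$ as constants below $m$. They are Lipschitz, so the reflected path on $[0,T]$ is continuous in $b$, in probability and for the uniform norm. By nondegeneracy, $\psi(b)=\PP[\min_{[0,T]}R<m]$. This is the probability of an open set of paths, so it is lower semicontinuous in $b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lneg}]
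Put $n=-\nu>0$, $z=z_\eps>1/2$ and $y_0=nT+\sigma_p\sqrt Tz$. For $y>0$ write $z(y)=(y-nT)/(\sigma_p\sqrt T)$. Since $G(T,y)\ge\Phi(-z(y))$, we have $\hat y\ge y_0$. By \eqref{logf},
\begin{equation}\label{mono}
f(\cdot,y)\text{ increases on }(0,T]\quad\text{if }y\ge nT+3\sigma_p^2/(2n).
\end{equation}

\emph{The upper bound.} Let $P_0(y)$ be the probability that $Y$, reflected downwards at its starting point $y$, reaches $0$ by time $T$. The total amount of reflection is at most $\sup_t(\nu t+\sigma_pW_t)$, which has mean $1/|\beta|$. It\^o's formula for $G(T-t,\cdot)$ gives
\[
G(T,y)\le P_0(y)\le G(T,y)+|\beta|^{-1}\sup_{t\le T}D(t,y).
\]
By \eqref{fD}, $D\le2tf/y$. Under \eqref{mono} the supremum is therefore at most $2\varphi(z(y))/(\sigma_p\sqrt T)$. By Mills' inequality, the second term of $G(T,y)$ is at most $\sigma_p\varphi(z(y))/(n\sqrt T)$. Thus
\[
P_0(y)\le\Phi(-z(y))+C\varphi(z(y))/\sqrt T .
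\]
For $y=y_0+C_3$ we have $\eps-\Phi(-z(y))\ge C_3\varphi(z(y))/(\sigma_p\sqrt T)$. Hence $P_0(y_0+C_3)\le\eps$ for a large constant $C_3$. In particular $\hat y\le y_0+C_3$.

Since $\nu<0$, the drift \eqref{drift} is at least $\nu$. So $\psi(b)\le P_0(\theta(b)-\theta(b_0))$ for $b>b_0$. This gives $\theta(b^*)\le\theta(b_0)+y_0+C_3$, and hence $b^*\le C\hat b$.

\emph{The lower bound.} Let $\bar\psi(T,x)\le\eps$ and $y=\log(x/m)$. We must show $y\ge y_0-C$. Since $y\ge0$, we may assume that $y_0$ exceeds any prescribed constant.

Suppose first that $z\ge\sqrt T$, so that $z$ is large. By \eqref{vert}, $\Phi(-z(y))\le C\Phi(-z)$. For each $s$, $\Phi(-z+s/z)/\Phi(-z)\to e^s$ as $z\to\infty$. Hence $z(y)\ge z-C/z$, and $y\ge y_0-C\sqrt T/z\ge y_0-C$.

Suppose now that $z<\sqrt T$, so that $T$ is large. Put $x_1=m+\mu/r$ and $\tilde g(x)=\log((x-\mu/r)/m)$ for $x\ge x_1$. Then $\Lambda:=(x\tilde g')^2\ge1$. The generator of $\bar R$ sends $\tilde g$ to
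\[
-\tfrac12\sigma_p^2\Lambda+r\,\frac{x+\mu/r}{x-\mu/r}\le\nu\Lambda .
\]
These are the relations \eqref{tc}. As in Theorem \ref{Tlow}, $\bar R$ passes from $x$ to $x_1$ by time $t$ with probability at least $G(t,\tilde g(x))\ge G(t,\log(x/m))$.

The subsequent passage time $H_1$ from $x_1$ to $m$ is independent of the past. Its mean $t_1$ is finite: the scale density of $\bar R$ is of order $x^{-1-\beta}$, which is not integrable at infinity, and its speed density is of order $x^{\beta-1}$, which is. Put $y'=y_0-(n+\sigma_p)t_1-1$. For large $T$ we have $me^{y'}>x_1$, and $y'$ satisfies \eqref{mono}. So $G(\cdot,y')$, extended by zero to negative times, is convex on $(-\infty,T]$. By Jensen's inequality,
\[
\bar\psi(T,me^{y'})\ge\E G(T-H_1,y')\ge G(T-t_1,y')>\eps .
\]
The last inequality holds because $z<\sqrt T$ implies $y'<n(T-t_1)+\sigma_pz\sqrt{T-t_1}$. Since $\bar\psi$ decreases in $x$, we get $y>y'$.
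\end{proof}

\begin{proof}[Proof of Lemma \ref{Llin}]
Condition \eqref{long} implies $T\to\infty$. Consider points $(s,y)$ within a bounded distance of $(T,\hat y)$. Uniformly over them, $y/s\le\nu+o(1)$. We claim that
\begin{equation}\label{ratio}
D(s,y)=D_0\{e^{-\beta(y-\hat y)}+o(1)\},\qquad f(s,y)=o(D_0).
\end{equation}

If $\beta=0$, then \eqref{fD} gives $f/D=y/(2s)\to0$, and both partial derivatives of $\log D$ tend to zero.

If $\beta>0$, put $\zeta=(y-\nu s)/(\sigma_p\sqrt s)$. Then $(1+\zeta^+)/\sqrt s\to0$. From \eqref{fD} and the inequality $\varphi(\zeta)\le(1+\zeta^+)\Phi(-\zeta)$, we get $D\sim\beta e^{-\beta y}\Phi(-\zeta)$ and $f=o(D)$. The partial derivatives of $\zeta$ are $O(s^{-1/2})$, so by the same inequality those of $\log\Phi(-\zeta)$ tend to zero. This proves \eqref{ratio} in both cases.

We have $g(\ub X)=\hat y+\log X+o(1)$ and $\int_0^{\log X}e^{-\beta u}du=\chi(X)$. Integrating \eqref{ratio} from $(T,\hat y)$ gives the expansion of $G$. By \eqref{logf}, eventually $f(s+u,y)\le e^{\eta_1u/2}f(s,y)$ for all $u\ge0$. The error in Theorem \ref{Tup} is therefore $O(f(s,y))=o(D_0)$, which gives the expansion of $\hat\psi$.
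\end{proof}

\begin{proof}[Proof of Lemma \ref{LZ}]
Define
\[
U(X)=\begin{cases}\dfrac{(1+\beta)B}{k(k+\beta)}\,(X/B)^k,&0<X\le B,\\[2mm] X-M-M\chi(X),&X\ge B.\end{cases}
\]
We have $\chi(B)=1/(k+\beta)$ and $MB^{-1-\beta}=(k-1)/(k+\beta)$. So the two formulas agree at $B$ together with their first two derivatives. The function $U$ is positive and increasing.

Put $u=U+M\chi$. For $X\ge B$ we have $u=X-M$. For $X\le B$, the weighted inequality of arithmetic and geometric means gives
\[
u'(X)=\frac{1+\beta}{k+\beta}\Big(\frac XB\Big)^{k-1}+\frac{k-1}{k+\beta}\Big(\frac XB\Big)^{-1-\beta}\ge1 .
\]
Hence $u'\ge1$ and $u\le X-M$ everywhere. By \eqref{id},
\[
\A_0U-\rho XU'-\beta\rho U=-(c-r)(X-B)^+ .
\]
Now set
\[
Z(t,X)=e^{-\beta\rho t}U(Xe^{-\rho t})+M\chi(X).
\]
Then $Z_t+\A_0Z=-(c-r)e^{-\beta\rho t}(Xe^{-\rho t}-B)^+$ and $Z_X=e^{-ct}u'(Xe^{-\rho t})$. Moreover $Z\ge M\chi$ and $Z(0,\cdot)=u$. All four properties follow.
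\end{proof}

\begin{proof}[Proof of Lemma \ref{Lexp}]
Let $s$ be the scale function of the diffusion with retention $a^*$, with $s(m)=0$, and let $\mathfrak m(du)=2\,du/(v_{a^*}s')$ be its speed measure. Since $s'(u)\sim Cu^{-1-\beta}$, we have $s(\infty)<\infty$ and $s(\infty)\mathfrak m[m,b]\sim C_0b^\beta$ for some $C_0>0$. With killing at $m$ and reflection at $b$, the Green function is $s(u\wedge u')$. Kac's moment formula \cite{FP} gives
\[
\E\tau^j=j!\int_{[m,b]^j}s(u_1)s(u_1\wedge u_2)\cdots s(u_{j-1}\wedge u_j)\prod_{i=1}^j\mathfrak m(du_i).
\]
The case $j=1$ gives local boundedness. As $b\to\infty$, the normalized restriction of $\mathfrak m$ to $[m,b]$ leaves every bounded set. Hence $\E\tau^j\sim j!\,(C_0b^\beta)^j$ for every $j$. The exponential law is determined by its moments, so the lemma follows.
\end{proof}

\end{document}
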